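\documentclass[a4paper,10pt]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\P{\mathbf{P}}
\renewcommand\S{\mathcal{S}}
\newcommand\E{\mathbf{E}}
\newcommand\B{\mathcal{B}}
\newcommand\G{\mathcal{G}}
\newcommand\Act{\mathfrak{A}}
\newcommand\out{x_{\mathrm{out}}}

\newtheorem{prop}{Property}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof that Oracle Skipping Yields Exact Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Coupling from the past produces exact samples from the stationary distribution of a Markov chain, such as the Glauber dynamics on the independent sets of a graph. Varloot, Bu\v{s}i\'c and Bouillard accelerate it by oracle skipping: events that do not move the bounding chain are discarded, and redrawn when needed.

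We give a short proof of their main theorem, that this sampler stops after a finite expected number of iterations and has no bias. It consists of one product formula and a comparison with a stationary trajectory at deterministic times.

The original proof uses two properties of the bounding chain that its statement omits. We assume only a consequence of the two, and show that the statement is false if either is dropped.
\end{abstract}

\section{Introduction}

A set of vertices of a graph is \emph{independent} if it contains no edge. Random independent sets $I$, drawn with probability proportional to $\lambda^{|I|}$, serve as a model in statistical physics and as schedules in wireless networks. They can be sampled exactly by applying the coupling from the past (CFTP) algorithm of Propp and Wilson \cite{PW96} to the Glauber dynamics, with a bounding chain \cite{H04} to detect coalescence.

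When $\lambda$ is large, most events leave the bounding chain where it is. Pin, Bu\v{s}i\'c and Gaujal \cite{PBG11} introduced the idea of skipping such events. Varloot, Bu\v{s}i\'c and Bouillard \cite{VBB15} proposed a variant, \emph{oracle skipping}, which forgets them and redraws them at the next iteration. Since CFTP normally depends on reusing the same events, the exactness of this variant needs a proof. It is the main result of their paper \cite[Theorem 2]{VBB15}.

Their proof, the only one we know of, has two stages. The first shows that redrawing preserves the distribution of the events, successively for infinite words, for single blocks and for concatenations of blocks, using a family of history-dependent equivalence relations (Properties 7--10 there). The second extends the word held at termination to a left-infinite word, argues that this word is i.i.d., and compares its suffixes with the output. This stage is delicate, because the word held at termination is conditioned to couple.

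The contribution of this note is a simpler proof. The first stage becomes a comparison of two products, which shows that redrawing is sampling from a conditional distribution. The second becomes the observation that a certain sequence of stationary states is eventually equal to the output. No infinite word is used, and the distribution of the word at termination is never needed.

One correction to the statement is unavoidable. The proof in \cite{VBB15} uses that the bounding chain is monotone and that it remains coupled once it has coupled. Neither follows from the definition given there, and we show that the theorem fails without either one. We prove it under a condition, \emph{stability}, which these two properties imply. Every bounding chain to which the original argument applies is therefore covered.

The algorithm, the statement of Property~\ref{prop:resample} and the termination estimate are taken from \cite{VBB15}. Comparison with a stationary trajectory is the classical justification of CFTP \cite{PW96}, and \cite{VBB15} also ends with it. The form used here is close to Wilson's \cite[Section 1.3]{W00} and Huber's \cite[Section 2]{H19}. Reinserting self-transitions from their conditional distribution is also a step of the Gibbs sampler of Rao and Teh \cite{RT13}. No result of these papers is assumed below.

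Section~\ref{sec:cftp} fixes notation. Section~\ref{sec:skipping} contains the proof, followed by the two counterexamples. Section~\ref{sec:independent} checks stability for independent sets, and Section~\ref{sec:conclusions} concludes.

\section{Coupling From the Past}
\label{sec:cftp}

\subsection{Markov Automata}

\begin{define}[Markov automaton]
A \emph{Markov automaton} consists of a finite set of states $\S$, a finite alphabet $A$, a probability distribution $D$ on $A$ with full support, and a map $(x,a)\mapsto x\cdot a$ from $\S\times A$ to $\S$.
\end{define}

Words act on states letter by letter, from left to right, so reading i.i.d.\ letters of distribution $D$ runs a Markov chain on $\S$. We fix a stationary distribution $\pi$ of this chain: if $Y\sim\pi$ and $a\sim D$ are independent, then $Y\cdot a\sim\pi$.

\subsection{Bounding Chains}

\begin{define}[Bounding chain]
A \emph{bounding chain} is given by a family $\B$ of subsets of $\S$, with $\S\in\B$, and a map $\circ:\B\times A\to\B$ such that $x\cdot a\in B\circ a$ whenever $x\in B$. A word $v$ \emph{couples} if $\S\circ v$ is a singleton.
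\end{define}

By induction on the length of $v$,
\begin{equation}\label{eq:bound}
x\cdot v\in\S\circ v\qquad\text{for every state $x$ and every word $v$.}
\end{equation}

\begin{define}[Stability]
A bounding chain is \emph{stable} if $uzv$ couples whenever $z$ couples, for all words $u$ and $v$.
\end{define}

The two properties used implicitly in \cite{VBB15} are the following.
\begin{itemize}
\item[(M)] If $B\subseteq B'$, then $B\circ a\subseteq B'\circ a$. This gives the inclusion in the proof of Property 11 there.
\item[(P)] A word with a coupling prefix couples. This gives termination in the proof of Theorem 2 there. It holds whenever $\circ$ maps singletons to singletons.
\end{itemize}
Together they imply stability. Indeed, if $z$ couples, then $\S\circ uz$ is nonempty by \eqref{eq:bound} and contained in $\S\circ z$ by (M). So $uz$ couples, and so does $uzv$ by (P).

\section{Skipping}
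\label{sec:skipping}

\subsection{Contraction and Expansion}

Add to the alphabet a delimiter $\sharp$ that fixes every state and every set in $\B$. This affects neither \eqref{eq:bound} nor stability. Let $D_q$ give probability $q$ to $\sharp$ and $(1-q)D(a)$ to each $a\in A$.

A \emph{block} is a word of $A^*$ followed by $\sharp$. Let $G_q$ be the distribution of the block obtained by drawing from $D_q$ until $\sharp$ appears. In a word made of $n$ blocks, we number the blocks $n,\dots,1$ from left to right. Let $\G_n$ be the distribution of such a word when the blocks are independent and block $m$ has distribution $G_{2^{-m}}$.

A letter $a\in A$ is \emph{passive} at $B$ if $B\circ a=B$. All other letters are \emph{active} at $B$. In particular, $\sharp$ is always active.

\begin{define}[Contraction]
The \emph{contraction} $c(v)$ is obtained from $v$ by deleting each letter $v_i$ that is passive at $\S\circ v_1\cdots v_{i-1}$.
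\end{define}

\begin{define}[Expansion]
Let $w=a_1\cdots a_k$ be the contraction of a word made of $n$ blocks. Let $\Act_j$ be the set of letters active at $\S\circ a_1\cdots a_{j-1}$, and let $Q_j=D_{2^{-m}}$, where $m$ is the number of the block containing $a_j$. Independently for each $j$, draw letters from $Q_j$ until one falls in $\Act_j$, and let $p_j$ be the word drawn before that letter. The \emph{expansion} of $w$ is the random word
\[
e(w)=p_1a_1\,p_2a_2\cdots p_ka_k .
\]
\end{define}

These are the operations $c^\epsilon$ and $e_\G$ of \cite{VBB15}.\footnote{In Definition 7 of \cite{VBB15}, the history must be updated after each retained letter, as it is in Figure 1 and in the proof of Property 8 there.} They only delete or insert letters that do not move the bounding chain, so
\begin{equation}\label{eq:same}
\S\circ c(v)=\S\circ v\qquad\text{and}\qquad\S\circ e(w)=\S\circ w .
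\end{equation}

\begin{prop}\label{prop:resample}
If $v\sim\G_n$, then $e(c(v))\sim\G_n$.
\end{prop}

\begin{proof}
Fix a possible value $w=a_1\cdots a_k$ of $c(v)$. The words of $n$ blocks with contraction $w$ are exactly the words $t=p_1a_1\cdots p_ka_k$ in which $p_j$ has no letter in $\Act_j$, and this decomposition is unique. As $p_j$ contains no $\sharp$, it lies in the same block as $a_j$. Writing $Q_j(p_j)$ for the product of the probabilities of its letters, we get
\[
\P\{v=t\}=\prod_{j=1}^k Q_j(p_j)\,Q_j(a_j),
\qquad
\P\{e(w)=t\}=\prod_{j=1}^k Q_j(p_j)\,Q_j(\Act_j).
\]
The ratio of these two quantities does not depend on $t$. Hence the distribution of $e(w)$ is that of $v$ conditioned on $c(v)=w$. Averaging over $w$ gives the result.
\end{proof}

\subsection{CFTP with Oracle Skipping}

Let $u^1,u^2,\dots$ be independent blocks with $u^n\sim G_{2^{-n}}$. Starting from the empty word $w^0$, define for all $n\geq1$
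\[
v^n=u^n\,e(w^{n-1}),\qquad w^n=c(v^n),
\]
with fresh randomness for each expansion. Put $B_n=\S\circ w^n$, which equals $\S\circ v^n$ by \eqref{eq:same}. The sampler stops at iteration
\[
N=\inf\{n : |B_n|=1\}
\]
and returns the element $\out$ of $B_N$. Algorithm 3 of \cite{VBB15} evaluates this recursion without generating the letters that would be inserted and then deleted at once.

\begin{thm}[{\cite[Theorem 2]{VBB15}}, with its hypothesis made explicit]\label{thm:main}
Suppose that the bounding chain is stable and has a coupling word. Then $N$ is almost surely finite, $\E[N]<\infty$, and $\out\sim\pi$. Moreover, $B_n=\{\out\}$ for all $n\geq N$.
\end{thm}

\begin{proof}
Let $z\in A^*$ be a coupling word and $p=\prod_{i=1}^{|z|}\bigl(D(z_i)/2\bigr)>0$. The blocks $u^n$ are independent, and each begins with $z$ with probability at least $p$. When $u^n$ does, $v^n$ couples by stability. Hence $\P\{N>n\}\leq(1-p)^n$ and $\E[N]\leq1/p$.

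Suppose that $B_n=\{x\}$. By \eqref{eq:same} and \eqref{eq:bound}, the word $e(w^n)$ couples and sends every state to $x$. Then $v^{n+1}=u^{n+1}e(w^n)$ also sends every state to $x$, and it couples by stability, so $B_{n+1}=\{x\}$. Thus $B_n=\{\out\}$ for all $n\geq N$.

By Property~\ref{prop:resample} and induction, $v^n\sim\G_n$ for every fixed $n$. In particular, given the positions of its delimiters, the other letters of $v^n$ are i.i.d.\ with distribution $D$. So if $Y\sim\pi$ is independent of everything else, then $Y\cdot v^n\sim\pi$. But $Y\cdot v^n\in B_n$ by \eqref{eq:bound}, so $Y\cdot v^n=\out$ whenever $N\leq n$. Therefore, for every state $x$,
\[
\bigl|\P\{\out=x\}-\pi(x)\bigr|\leq\P\{N>n\}\xrightarrow[n\to\infty]{}0 . \qedhere
\]
\end{proof}

The theorem counts iterations, but the total number of letters processed also has finite mean. The probability that $u^m$ does not contain $z$ as a factor tends to $0$ as $m\to\infty$, so $\P\{N\geq n\}$ decays faster than any exponential. Since $v^n\sim\G_n$, we have $\E[|v^n|^2]=O(4^n)$. The Cauchy--Schwarz inequality then gives
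\[
\E\Bigl[\sum_{n=1}^{N}|v^n|\Bigr]\leq\sum_{n\geq1}\sqrt{\E[|v^n|^2]\;\P\{N\geq n\}}<\infty .
\]

\subsection{Unstable Bounding Chains}

This subsection is not needed for the proof. It shows that neither (M) nor (P) alone can replace stability. In both examples $\S=A$, $D$ is uniform and $x\cdot a=a$. The Markov chain is thus irreducible and aperiodic, $\pi$ is uniform, and $\out$ is the last letter of $v^N$ other than $\sharp$.

\begin{example}[(M) without (P)]
Let $A=\{0,1\}$ and $\B=\{\S,\{0\}\}$, with $B\circ0=\{0\}$ and $B\circ1=\S$ for both sets $B$. This bounding chain is monotone and the word $0$ couples. The sampler can never return $1$.
\end{example}

\begin{example}[(P) without (M)]
Let $A=\{0,1,2\}$ and $T=\{0,1\}$, and let $\B$ consist of $\S$, $T$ and the singletons. Put $B\circ a=\{a\}$, except that
\[
\S\circ1=T\circ0=T\circ1=T .
\]
Ignoring delimiters, a word couples if and only if it begins with $0$ or contains $2$. So (P) holds, and $N$ is the first $n$ for which $u^n$ couples, which is almost surely finite. No letter is passive at $\S$, and the passive letters at $T$ are $0$ and $1$. We show that
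\[
\Delta=\P\{\out=0\}-\P\{\out=1\}>0 .
\]
Write $q_m=2^{-m}$ and $s_m=(1-q_m)/3$. Split $\Delta$ according to the first index $k$ with $u^k\neq\sharp$. Given $u^1=\dots=u^{k-1}=\sharp$, we have $v^k=u^k\sharp^{k-1}$, and two cases contribute.
\begin{itemize}
\item The block $u^k$ couples. Exchanging a last letter $0$ with a last letter $1$ pairs off coupling blocks of equal probability, except for $0\sharp$, whose partner does not couple. The contribution is $s_kq_k$.
\item The block $u^k$ begins with $1$ and contains no $2$, which has probability $s_kq_k/(1-2s_k)$. Then $w^{N-1}=\sharp^{N-1-j}\,1\,\sharp^{j}$, where $j\geq k$ is the last index below $N$ with $u^j\neq\sharp$. Given all the blocks $u^m$, the expansion of $w^{N-1}$ inserts nothing with probability $\prod_{m\leq j}(1-2s_m)$, and then $\out=1$. Otherwise $\out$ is the last inserted letter, which is uniform on $\{0,1\}$. Since $j\geq k$, the contribution is at least $-s_kq_k\prod_{m<k}(1-2s_m)$.
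\end{itemize}
The two contributions have a nonnegative sum for $k=1$ and a positive sum for $k\geq2$. Hence $\Delta>0$, and the sampler is biased.
\end{example}

\section{Independent Sets}
\label{sec:independent}

It remains to check that Theorem~\ref{thm:main} covers the application in \cite{VBB15}. Let $\S$ be the set of independent sets of a finite simple graph with vertex set $V$, and let $\lambda>0$. Each vertex $i$ has two letters. The letter $r_i$ removes $i$, and the letter $a_i$ adds $i$ if none of its neighbours is present. Their probabilities are proportional to $1$ and $\lambda$ respectively, so detailed balance holds for $\pi(I)\propto\lambda^{|I|}$.

The bounding chain of \cite{H04,VBB15} can be written with the sets
\[
[L,U]=\{I\in\S : L\subseteq I\subseteq U\},
\]
where $L\subseteq U\subseteq V$ and no edge joins a vertex of $L$ to a vertex of $U$. It starts from $[\emptyset,V]=\S$. The letter $r_i$ removes $i$ from both $L$ and $U$. The letter $a_i$ adds $i$ to $L$ if $i$ has no neighbour in $U$, and adds $i$ to $U$ if it has no neighbour in $L$.

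The sets $L$ and $L\cup\{i\}$, for $i\in U$, are independent, so $L$ and $U$ are the intersection and the union of the members of $[L,U]$. Hence $[L',U']\subseteq[L,U]$ means that $L\subseteq L'$ and $U'\subseteq U$, and $[L,U]$ is a singleton exactly when $L=U$. Every letter preserves both relations, which gives (M) and (P). Finally, removing each vertex in turn is a coupling word. Theorem~\ref{thm:main} therefore applies for every graph and every $\lambda$.

\section{Conclusions}
\label{sec:conclusions}

Oracle skipping is exact for two reasons. Forgotten events are redrawn from their conditional distribution, and a state that the bounding chain has certified stays certified at later iterations. The first holds for every bounding chain. The second follows from stability, which should be checked whenever the method is applied to a new model.

\end{document}
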